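# Data Poisoning Attacks That Survive Every Round of Post-Processing in Locally Differentially Private Range Queries

Claude

*Autonomous unpublished manuscript*

### Abstract

Under Local Differential Privacy (LDP), multi-dimensional range queries are often answered from noisy grids, which the HDG protocol repairs by alternating a consistency pass with Norm-Sub. Liao et al. (2025) proved that fake users can push the entire mass of the grids into a target range. Their theorem assumes uniform and noise-free genuine data, one round of post-processing, and hash pairs that satisfy three constraints. For sufficiently fine grids, we reach the same conclusion without these assumptions. Our attack works with every universal hash family, tolerates LDP noise and unknown data of bounded density, and leaves exactly zero mass outside the target after every round. **A suitably chosen inconsistency between the grids makes Norm-Sub erase whatever the consistency pass moves out of the target.** If the target covers a constant share of each attribute, an $O(1/\sqrt{g_1})$ fraction of fake users suffices, where $g_1$ is the size of a 1-D grid. Some universal families require this many. For a random family of $H$ functions, with $H$ between polynomial and exponential in $g_1$, the required fraction is $\Theta(1/\sqrt{g_1\log H})$.

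## 1 Introduction

LDP lets a server learn statistics from users who randomize their own records. Range queries are among its central applications, and HDG [2] is a standard protocol for queries over several attributes. It estimates one grid for each attribute and for each pair of attributes, and then post-processes the grids repeatedly.

Because the server cannot check the randomization, fake users can bias these statistics [7, 8]. Liao et al. [1] initiated the study of such poisoning for range queries. Their theorem on HDG [1, Theorem 3] gives conditions for *full concentration*, meaning that every cell outside the target range has frequency zero. The server then answers the target query with 1 [1, Theorem 2]. Three obstacles separate this theorem from the protocol as it is run.

- **The hash pairs may not exist.** Each grid needs a report that supports many target cells and no others. A family can lack such reports, however many fake users there are.
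- **Genuine data are unknown and noisy.** The proof in [1] takes their contribution to be exactly uniform.
- **Post-processing is iterated.** The theorem covers one round, and the experiments in [1] show the response falling with each further round.

The last two obstacles interact. Genuine data leave the poisoned grids slightly inconsistent, and repairing them spreads mass outside the target. We overcome this by planting a larger inconsistency whose repair benefits the attacker. Our contributions are:

- An attack that achieves full concentration after every round, for every universal hash family and without knowing the data (Theorem 1).
- Lower bounds that match its number of fake users up to constant factors, for worst-case universal families and for random families (Theorem 2).
- An adaptive version whose hash functions are distributed exactly like honest ones (Theorem 4).

As a smaller addition, we generalize the tree theorem of [1] and reduce its search time from $\Theta(n^2\log n)$ to $O(n\log n)$ (Theorem 3).

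Our results are theoretical. The constants in Theorem 1 are large, so it does not cover the $4\times4$ grids tested in [1]. For those we give an explicit improvement within the noise-free model.

## 2 Related Work

**LDP on Frequency and Range Query Estimation.** Optimized Local Hashing (OLH) is due to Wang et al. [4], and Norm-Sub is studied in [5]. Cormode et al. [6] consider OLH with a short list of hash functions. HDG [2] and the tree protocol AHEAD [3] both use Norm-Sub.

**Data Poisoning Attack.** Cao et al. [7] promote chosen items, and Li et al. [9] steer means and variances to chosen values. Cheu et al. [8] showed that untargeted manipulation is amplified by the square root of the domain size. Lemma 1(a) below is a targeted counterpart of their observation. See [11] for a recent survey.

The closest work is [1], from which we take the notion of full concentration and the insight that Norm-Sub assists the attacker. We know of no later guarantee for attacks on HDG.

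**Defense to Data Poisoning Attack.** Liao et al. detect their own attack by looking for overused hash functions, and they evade that test heuristically. Li et al. [10] find experimentally that letting the server assign the hash functions weakens attacks. Section 6 addresses both measures.

## 3 Background

### 3.1 Frequency Estimation in LDP

In OLH, each grid has a family $\mathcal H$ of $H$ functions from its cells to $[g]=\{1,\dots,g\}$. A user in cell $v$ draws $h\in\mathcal H$ uniformly and sends a *hash pair* $(h,y)$. The key $y$ equals $h(v)$ with probability $p>1/g$ and is otherwise a uniformly random different key. The pair *supports* the cells in $h^{-1}(y)$. If a share $\sigma$ of the reports supports a cell, its estimate is $(\sigma-1/g)/(p-1/g)$.

We call $\mathcal H$ *universal* if any two cells collide with probability $1/g$, which is the condition for this estimate to be unbiased. In a *random* family, all hash values are independent and uniform, independently across grids.

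### 3.2 Grid-based Approach: HDG

There are $d\ge2$ attributes. Attribute $i$ has a 1-D grid $G_{ii}$ with $g_1=sg_2$ cells, where we assume $s\le g_2$. Each pair $i\ne j$ has a $g_2\times g_2$ grid $G_{ij}=G_{ji}$. Let $n_G$ be the number of cells of $G$. A *table* $x=(x_G)_G$ assigns a number to every cell, and a *probability table* is a probability vector on each grid.

Attribute $i$ cuts $G_{ij}$ into $g_2$ *columns* of $S_{ij}$ cells, where $S_{ii}=s$ and otherwise $S_{ij}=g_2$. Let $F^{ij}_r(x)$ be the sum over column $r$. The consistency step on attribute $i$ adds to every cell of that column the correction

$$A(x)^{ij}_r=\frac{P^i_r-F^{ij}_r(x)}{S_{ij}},\qquad P^i_r=\frac{\sum_l F^{il}_r(x)/S_{il}}{\sum_l 1/S_{il}}. \tag{1}$$

A *pass* performs this step once for each attribute, and $x$ is *consistent* if $A(x)=0$. *Norm-Sub* replaces each $x_G$ by $(x_G-\delta)_+$, with the threshold $\delta$ chosen to make the sum 1. Post-processing alternates passes and Norm-Sub any number of times. It may start with either, and it ends with Norm-Sub.

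By (1), $\sum_jA(x)^{ij}_r=0$. If all grids have the same total, then also $\sum_rA(x)^{ij}_r=0$. For an array $\alpha=(\alpha^{ij}_r)$, let $\hat\alpha$ be the table equal to $\alpha^{ij}_r+\alpha^{ji}_u$ at cell $(r,u)$ of $G_{ij}$, and to $\alpha^{ii}_r$ on column $r$ of $G_{ii}$.

The step on $i$ changes all sums $F^{ji}_u$ with $j\neq i$ by an amount independent of $u$, namely $\sum_rA(x)^{ij}_r$. Hence a pass maps $x$ to $x+\widehat{A(x)}$ when the totals agree, and does so up to a constant on each grid otherwise. A table that is constant on each grid remains so under a pass, and Norm-Sub ignores such constants. We may therefore add them freely.

## 4 Threat Model

**Attack Knowledge and Capability.** Each grid receives $N$ genuine and $M$ fake reports. Put

$$\rho=\frac{M}{N+M},\qquad U=\frac{\rho}{p-1/g}.$$

The attacker knows $\rho$ and the protocol, but sees no genuine record or report. The fake users of $G$ draw independently from a distribution $\mu_G$ on hash pairs. The raw estimate is then

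$$x_G=U\,\mathbb E_{(h,y)\sim\mu_G}\mathbf 1_{h^{-1}(y)}+e_G .$$

The *background* $e$ collects the genuine data, all sampling noise and a constant. We call it *$B$-flat* if $\max e_G-\min e_G\le B/n_G$ for every $G$. The setting of [1] is $B=0$, which we call the *ideal model*.

Suppose that the families are universal and that no cell of $G$ holds more than a $B/(2n_G)$ share of that grid's genuine users. By Hoeffding's inequality with deviation $B/(4n_G)$ per cell, the background is $B$-flat with probability at least $1-\beta$ once

$$N+M\ \ge\ \frac{8g_2^4\,\ln(2d^2g_2^2/\beta)}{B^2(p-1/g)^2}. \tag{2}$$

**Attack Goal.** As in [1], the target query is trimmed to whole columns. Let $I_i$ be its set of columns on attribute $i$, with $I_i=[g_2]$ for an attribute that is not queried. Let $R_G$ be the set of target cells of $G$. An attack is *persistent* if the output of every Norm-Sub step vanishes outside $R_G$ in every grid.

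## 5 Attacks

### 5.1 Main Idea

In [1], all fake users of a grid send the same pair. We mix many pairs, so that their unwanted support adds up to a constant. This lets us add any table of small Euclidean norm.

It remains to choose the table. Each grid is given a dense *core* and a thin *fringe*, and it holds more mass in its fringe columns than the other grids do. A pass then raises each core column by about the same amount $a$. In a 2-D grid, a core cell lies in two such columns and gains $2a$, while a cell outside the target gains at most $a$. The core contains almost all positive cells, so the Norm-Sub threshold is nearly $2a$ and the outside cells return to zero.

Each round shrinks the planted inconsistency. The main work is to show that no other inconsistency shrinks more slowly, so that the one caused by genuine data never catches up.

### 5.2 Attacking HDG

For a vector $z$ on a grid, let $\operatorname{cost}(z)$ be the least total of weights $w(h,y)\ge0$ for which $\sum w(h,y)\mathbf 1_{h^{-1}(y)}-z$ is constant. If $\operatorname{cost}(z)\le U$, the attacker can *inject* $z$: give $(h,y)$ probability $w(h,y)/U$, and spread the remaining probability uniformly over all pairs. The raw estimate becomes $z+e_G$ up to a constant. The following bounds are proved in Appendix A.

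**Lemma 1.** *(a) For every universal family, $\operatorname{cost}(z)\le g\|z\|_2$.*

*(b) There are $C,c>0$ depending only on $g$ such that a random family with $H\ge Cn_G$ satisfies, with probability at least $1-2\exp(-cn_G)$,*

$$\operatorname{cost}(z)\le C\max\Big\{\|z\|_\infty,\ \|z\|_2\big/\sqrt{\log(H/n_G)}\Big\}\quad\text{for all }z.$$

We now state the main theorem, whose proof is in Appendix B.

**Theorem 1.** *For every $d\ge2$ there is a constant $C_d$ with the following property. Let $B\ge1$ and $C_d\le s\le g_2$, and let $k$ be an integer with*

$$C_d\le k\le\min\Big\{\min_i|I_i|,\ \frac{g_2}{C_dB}\Big\}.$$

*Put $m=k\min(k,s)$. There is a table $z$ with $\|z_G\|_2\le C_d/\sqrt m$ and $\|z_G\|_\infty\le C_d/m$ such that, for every $B$-flat $e$, the post-processing of $z+e$ is fully concentrated after every Norm-Sub step.*

*In particular, for every universal family, one attack is persistent on all $B$-flat backgrounds whenever $\rho\ge C_d(gp-1)/\sqrt m$.*

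**Corollary 1.** *Fix $d,g,p$, $B\ge1$ and $\kappa>0$. Suppose that $|I_i|\ge\kappa g_2$ for all $i$ and that $s$ is sufficiently large. An attack that is persistent on all $B$-flat backgrounds exists*

*(a) for every universal family, if $\rho\ge C/\sqrt{g_1}$;*

*(b) with probability at least $0.99$ for random families with $H\ge g_2^3$, if $\rho\ge C/\sqrt{g_1\min(\log H,g_1)}$.*

*Here $C$ depends only on the fixed parameters.*

*Proof.* Take $k=\lfloor g_2\min\{\kappa,1/(C_dB)\}\rfloor$, so that $m=\Omega(g_1)$, and apply Lemma 1. In (b), $H/n_G\ge H^{1/3}$. ∎

Both parts cover cases in which [1, Theorem 3] applies for no value of $\rho$, since its Inclusive constraint asks for a support inside $R_G$. For linear hashing over $\mathbb F_g$, a nonempty support has at least $n_G/g$ cells, which excludes all smaller targets. For a random family and $|I_1|\le g_2/2$, the constraint can be met in $G_{12}$ with probability at most $gH(1-1/g)^{g_2^2/2}$. It thus needs exponentially many hash functions. With that many, part (b) gives $\rho=O(1/g_1)$, the smallest order that the Size constraint of [1] permits.

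**Algorithm.** The attacker computes $z$ as in Appendix B.4, which involves one eigenvector in dimension less than $d^2$. For a universal family, the fake users then sample from the explicit weights (3).

**Practical Considerations.** HDG chooses $g_1$ and $g_2$ proportional to the cube root and the fourth root of the number of users [2]. For data of bounded density, (2) then holds with $B=O(\sqrt{\log N})$ and $\beta=1/N$. For targets as in Corollary 1, Theorem 1 needs only $\rho=O(N^{-1/6}\log^{1/4}N)$.

In the ideal model there is a simpler attack for grids of any size. A consistent probability table is fixed by passes and by Norm-Sub, so injecting one that is supported on the target is persistent. The uniform table on the target shows that $\rho\ge(gp-1)/\sqrt{\min_G|R_G|}$ suffices for every universal family.

For a numerical comparison, take $d=5$, $g=4$, $p=1/2$, $g_1=16$, $g_2=4$ and $H=11121$, which match the values reported in [1]. Let the query be two columns wide on each of three attributes. The Size constraint of [1] asks for $0.625/\rho$ cells out of four, so it requires $\rho>15.6\%$ for one round.

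Instead, fix two target columns per attribute. Use the uniform distribution on the resulting four cells of each 2-D grid, and on two cells from each chosen column of each 1-D grid. This table is consistent. A random function has a given four-cell set as a support with probability $4\cdot4^{-4}(3/4)^{12}$. Hence all 15 sets are available with probability at least $1-15\exp(-5.5)>0.93$. The cost is then at most $1/4$, so $\rho=6.25\%$ suffices for any number of rounds.

### 5.3 Attack Optimality

The ideal background is $B$-flat for every $B$. A lower bound for the first Norm-Sub step in the ideal model therefore applies to every attack with the guarantee of Corollary 1. We prove two such bounds in Appendix C.

**Theorem 2.** *Fix $d,g,p$, and consider the output of the first Norm-Sub step in the ideal model.*

*(a) Let $g\le g_2\le g_1$ be powers of two and let $|I_1|\le g_2/2$. Suppose that $g_1=O(g_2^{4/3})$, as HDG prescribes, or that post-processing starts with Norm-Sub. There are universal families for which full concentration requires $\rho=\Omega(1/\sqrt{g_1})$.*

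*(b) For random families with $H\ge g_2\ge2$, the following holds with probability at least $0.9$. Under every attack, the mass on $R_G$ in every grid is at most*

$$|R_G|/n_G+C\rho\sqrt{n_G\min(\log H,n_G)}.$$

If $|I_1|\le g_2/2$, applying (b) to $G_{11}$ shows that Corollary 1(b) is tight up to a constant factor.

### 5.4 Attacking AHEAD

Liao et al. reduce the attack on an $n$-node tree layer to maximizing $\sum_vc_v\,\text{Norm-Sub}(x)_v$, where the raw estimates $x_v$ range over real intervals of equal length [1, Theorem 1]. Their search takes $\Theta(n^2\log n)$ time. Appendix D proves the following extension.

**Theorem 3.** *Let $c_1\ge\dots\ge c_n$, and let $x_v$ range over an arbitrary interval $[l_v,u_v]$. For some $k$, there is a maximizer with $x_v=u_v$ for $v<k$ and $x_v=l_v$ for $v>k$. It can be found in $O(n\log n)$ time.*

Unequal intervals let the attacker keep each node on a chosen side of AHEAD's splitting threshold. The assignment then produces the tree from which the coefficients $c_v$ were computed.

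## 6 Defense and Adaptive Attack

A server may test the distribution of the reported hash functions [1], or assign the functions itself [10]. Neither measure changes the order of $\rho$ in Theorem 1 if the family is 4-wise independent, meaning that its values on any four cells are independent and uniform.

**Theorem 4.** *For a 4-wise independent family, a vector $z$ with $2.2\,g\|z\|_2\le U$ can be injected by fake users who draw $h$ uniformly and independently and choose only the key. Hence the attack of Theorem 1 can be run in this way whenever $\rho\ge2.2\,C_d(gp-1)/\sqrt m$.*

The proof is in Appendix A. A test that reads only the hash functions, such as the maximum-load test of [1], rejects this attack with exactly its false-positive probability. We make no claim about tests that also read the keys.

## 7 Conclusion

Iterated post-processing does not protect HDG from full concentration, and neither do LDP noise or the choice of a universal hash family. For fine grids and data of bounded density, we determined the number of fake users needed for a persistent attack up to constant factors. It remains open to reduce the constants to practical grid sizes, and to decide whether an attacker who cares only about the last round can use fewer fake users.

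## 8 Ethics Considerations

This work analyzes published protocols mathematically. It involves no personal data and no deployed system.

## Appendix A: Proofs of Lemma 1 and Theorem 4

*Proof of Lemma 1(a).* Subtracting the mean preserves the cost and does not increase the norm, so assume $\sum_vz_v=0$. Let $Z_{h,y}=\sum_{v:h(v)=y}z_v$ and

$$w(h,y)=\frac{g}{(g-1)H}\Big(Z_{h,y}-\min_{y'}Z_{h,y'}\Big). \tag{3}$$

Universality gives $\mathbb E_hZ_{h,h(v)}=\frac{g-1}{g}z_v$. The subtracted minimum contributes equally to all cells, so these weights produce $z$ plus a constant.

Since $\sum_yZ_{h,y}=0$, the total weight is $\frac{g^2}{g-1}\mathbb E_h|\min_yZ_{h,y}|$. Among $g$ numbers with sum zero, each square is at most $\frac{g-1}{g}$ times the sum of the squares. Also $\mathbb E_h\sum_yZ_{h,y}^2=\sum_vz_v\mathbb E_hZ_{h,h(v)}=\frac{g-1}{g}\|z\|_2^2$. Thus $\mathbb E_h|\min_yZ_{h,y}|\le\frac{g-1}{g}\|z\|_2$, as required. ∎

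Fix $\xi:[g]\to\{-1,0,1\}$ taking each of the values $\pm1$ exactly $\lfloor g/2\rfloor$ times. On a uniform key it has mean zero and variance $\nu\ge2/3$.

*Proof of Lemma 1(b).* The weights $1\pm\xi(y)$ on the pairs $(h,y)$ show that $\operatorname{cost}(\pm\,\xi\circ h)\le g$. We use the following theorem of Litvak et al. [12]; see [13, Theorem 1.2]. Take $H\ge Cn$ vectors in $\mathbb R^n$ whose entries are i.i.d., centered, subgaussian and of variance 1. With probability at least $1-2\exp(-c\sqrt{Hn})$, their symmetric convex hull contains every $z$ with $\|z\|_\infty\le c$ and $\|z\|_2\le c\sqrt{\log(H/n)}$. The constants depend only on the subgaussian constant.

Apply this to the vectors $\xi\circ h/\sqrt\nu$. The claim follows because cost is convex and positively homogeneous. ∎

*Proof of Theorem 4.* We use the fourth moment method [14]. For a unit vector $u$, let $X=\langle u,\xi\circ h\rangle$. Then $\mathbb EX^2=\nu$ and $\mathbb EX^4=3\nu^2+(\nu-3\nu^2)\sum_vu_v^4\le3\nu^2$. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt2/3>1/2.2$.

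The compact convex set $\{\mathbb E_h[\sigma(h)\,\xi\circ h]:\sigma:\mathcal H\to[-1,1]\}$ has support function $\mathbb E|X|$. It therefore contains $gz/U$; fix a corresponding $\sigma$. A fake user holding $h$ sends $y$ with probability $(1+\sigma(h)\xi(y))/g$. This report supports $v$ with probability $1/g+z_v/U$. ∎

## Appendix B: Proof of Theorem 1

We choose three small constants $c_0,\eta,c_1$ in this order, depending only on $d$. The letter $C$ denotes constants that depend on $d$ but not on these three. Taking $C_d$ large ensures $\min(k,s)\ge1/c_0$ and $k\le Bk\le c_1g_2$.

### B.1 The support

Put $t=\lfloor c_0\min(k,s)\rfloor$, $b=t\lfloor k/(dt)\rfloor$ and $K=(d-1)b$. Then

$$\frac{k}{2d}\le b\le\frac kd,\qquad \frac k4\le K\le k,\qquad \frac{c_0}2\min(k,s)\le t\le4c_0\min(K,s).$$

For each $i$, choose disjoint *groups* $J_{i1},\dots,J_{id}\subseteq I_i$ of $b$ columns each, with union $J_i$. Identify every group with $[b]$ and cut it into $b/t$ numbered *runs* of length $t$. The support $D=(D_G)_G$ is defined as follows.

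- In $G_{ii}$, the core consists of all cells of the columns in $J_i\setminus J_{ii}$. The fringe consists of $t$ cells from each column in $J_{ii}$.
- In $G_{ij}$ with $i\ne j$, the core is $(J_i\setminus J_{ij})\times(J_j\setminus J_{ji})$. A cell $(r,u)\in J_i\times J_j$ is in the fringe if exactly one of $r\in J_{ij}$ and $u\in J_{ji}$ holds, and $r,u$ have the same run number.

Thus $D_G\subseteq R_G$. A 2-D fringe has two halves of $Kt$ cells, and each core column contains $t$ fringe cells. For all $i,j$, a column $r\in J_{ij}$ of $G_{ij}$ meets $D$ in at most $dt$ cells.

We also need a consistent probability table $\bar f$ on $D$. Let $\phi=1/\max(d,3)$. In each 2-D grid, spread mass $\phi$ evenly over each half of the fringe and $1-2\phi$ evenly over the core. For $d\ge3$ the column sums are uniform on $J_i$, and for $d=2$ there is only one 2-D grid. Give $G_{ii}$ the same column sums, spread evenly over the cells of $D$ in each column. Up to factors $C$, the value of $\bar f$ is $1/(kt)$ on fringes, $1/(ks)$ on 1-D cores and $1/k^2$ on 2-D cores.

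### B.2 One round as a linear map

As is standard for alternating projections onto polyhedra, the iteration is linear while the support stays fixed. Let $\mathcal A$ be the space of arrays $\alpha$ that vanish for $r\notin J_i$ and satisfy $\sum_j\alpha^{ij}_r=0=\sum_r\alpha^{ij}_r$. Write $|\alpha|$ for the Euclidean norm, and put $\langle\alpha,\alpha'\rangle_*=\sum S_{ij}\alpha^{ij}_r\alpha'^{\,ij}_r$. Since $s\le g_2$ and $\alpha^{ii}=-\sum_{j\ne i}\alpha^{ij}$,

$$g_2|\alpha|^2/d\le\|\alpha\|_*^2\le g_2|\alpha|^2. \tag{4}$$

Let $\delta_G(\alpha)$ be the mean of $\hat\alpha$ over $D_G$. Let $T\alpha$ be the table equal to $\hat\alpha-\delta_G(\alpha)$ on $D_G$ and to zero elsewhere. Define $L:\mathcal A\to\mathcal A$ by $L\alpha=-A(T\alpha)$.

Let $f$ be a probability table supported on $D$, so that $\alpha=A(f)\in\mathcal A$. Suppose that

$$f+T\alpha\ge0,\qquad\text{and}\qquad\hat\alpha\le\delta_G(\alpha)\ \text{ outside }D_G\text{ for every }G. \tag{5}$$

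Then the Norm-Sub threshold after the pass is $\delta_G(\alpha)$. The round outputs $f+T\alpha$, whose correction is $(I-L)\alpha$.

For $\alpha,\alpha'\in\mathcal A$, the terms $P^i_r$ of (1) cancel in the inner product, and

$$\langle\alpha',L\alpha\rangle_*=\sum\alpha'^{\,ij}_rF^{ij}_r(T\alpha)=\langle\hat\alpha',T\alpha\rangle=\langle T\alpha',T\alpha\rangle.$$

Also $\|T\alpha\|_2\le\|\hat\alpha\|_2=\|\alpha\|_*$. So $L$ is self-adjoint with spectrum in $[0,1]$. Let $\lambda$ be its least eigenvalue.

The inconsistency that we plant is close to the array $\chi\in\mathcal A$ defined by $\chi^{ij}_r=1$ on $J_i\setminus J_{ij}$ and $\chi^{ij}_r=1-d$ on $J_{ij}$.

**Lemma 2.** *If $\alpha\in\mathcal A$ and $\|\alpha-\chi\|_\infty\le1/10$, then every nonnegative multiple of $\alpha$ satisfies the second condition in (5).*

*Proof.* In a 2-D grid, $\delta_G(\chi)=2-2dt/(K+2t)$, and $\hat\chi\le1$ outside the core. In a 1-D grid, $\delta_G(\chi)=1-dbt/(Ks+bt)$, and $\hat\chi\le0$ outside the core. For small $c_0$ both gaps exceed $1/2$. Replacing $\chi$ by $\alpha$ moves each side by at most $1/5$. ∎

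**Lemma 3.** *The operator $L$ commutes with averaging over groups, and $\|(I-L)^n\alpha\|_\infty\le C(1-\lambda)^n\|\alpha\|_\infty$ for all $\alpha\in\mathcal A$ and $n\ge0$.*

*Proof.* Index an array by $(i,j,l)$ and a position in $J_{il}$, so that it lies in $\mathbb R^{d^3}\otimes\mathbb R^b$. On $\mathbb R^b$, let $\Pi_1$ be the global average, let $\Pi_1+\Pi_2$ be the average over each run, and let $\Pi_3=I-\Pi_1-\Pi_2$. These are orthogonal projections, and each has $\ell_\infty$ operator norm at most 2.

The sum $F^{ij}_r(T\alpha)$ is a linear combination of $\alpha^{ij}_r$, of sums over runs with the same number as $r$, and of sums over groups. Its coefficients do not depend on the position of $r$ in its group. Hence $L=\sum_qL_q\otimes\Pi_q$ for some $d^3\times d^3$ matrices $L_q$, which proves the first claim.

Likewise $\mathcal A=\bigoplus_q\mathcal A_q\otimes\operatorname{im}\Pi_q$. Here $\mathcal A_q$ consists of the vectors with zero sums over $j$, and for $q=1$ also over $l$. If $\Pi_q\ne0$, then $I-L_q$ has norm at most $1-\lambda$ on $\mathcal A_q$ in the norm weighted by $S_{ij}$. As in (4), that norm is within a factor $C$ of $\sqrt{g_2}\,\|\cdot\|_\infty$, because the dimension is at most $d^3$. Apply this at each position to each of the three components of $\alpha$. ∎

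### B.3 The slowest inconsistency

**Lemma 4.** *For small $c_0$, we have $\lambda\ge t/(3g_2)$, and $L\psi=\lambda\psi$ for some $\psi\in\mathcal A$ with $\|\psi-\chi\|_\infty\le1/20$.*

*Proof.* We minimize $\|T\alpha\|_2^2/\|\alpha\|_*^2$. Let $a_{ij}$ be the mean of $\alpha^{ij}$ on $J_i\setminus J_{ij}$, and write $\alpha^{ij}=a_{ij}\chi^{ij}+\zeta^{ij}$. Then $\zeta^{ij}$ sums to zero both on $J_{ij}$ and on $J_i\setminus J_{ij}$. Put

$$\alpha^i=(\alpha^{ij})_j,\qquad\bar a_i=\frac1d\sum_ja_{ij},\qquad V_i=\sum_j\sum_{r\in J_i\setminus J_{ij}}(\zeta^{ij}_r)^2.$$

*Step 1: two general inequalities.* The core cells alone give

$$\|T\alpha\|_2^2\ge\min(K,s)\sum_iV_i. \tag{6}$$

For $r\in J_{il}$, the condition $\sum_j\alpha^{ij}_r=0$ reads $\zeta^{il}_r+d(\bar a_i-a_{il})=-\sum_{j\ne l}\zeta^{ij}_r$. Square it, sum over $r$ and $l$, and apply Cauchy–Schwarz on the right. The cross terms on the left vanish, so

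$$\sum_l\Big(\sum_{r\in J_{il}}(\zeta^{il}_r)^2+d^2b(\bar a_i-a_{il})^2\Big)\le(d-1)V_i.$$

Since $|\chi^{il}|^2=d(d-1)b$, adding $V_i$ yields

$$|\alpha^i-\bar a_i\chi^i|^2\le dV_i. \tag{7}$$

*Step 2: arrays that are constant on each group.* Now $\zeta^{ij}$ vanishes on $J_{ij}$. In $G_{ij}$, the $\zeta$ terms of $\hat\alpha$ sum to zero on the core and on each half of the fringe. Their squared norm on $D$ is $(K+t)(|\zeta^{ij}|^2+|\zeta^{ji}|^2)$.

After subtracting $a_{ij}+a_{ji}$, the remaining terms equal $0$, $-da_{ij}$ and $-da_{ji}$ on $K^2$, $Kt$ and $Kt$ cells. Their squared deviations from the mean add up to

$$\frac{d^2Kt}{K+2t}\Big(K(a_{ij}^2+a_{ji}^2)+t(a_{ij}-a_{ji})^2\Big).$$

Treating $G_{ii}$ in the same way gives

$$\|T\alpha\|_2^2=\sum_iQ(\alpha^i)+\frac{d^2Kt^2}{K+2t}\sum_{i<j}(a_{ij}-a_{ji})^2, \tag{8}$$

where

$$Q(\alpha^i)=s|\zeta^{ii}|^2+\frac{d^2btKs}{Ks+bt}a_{ii}^2+\sum_{j\ne i}\Big((K+t)|\zeta^{ij}|^2+\frac{d^2K^2t}{K+2t}a_{ij}^2\Big).$$

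This formula shows that $Q(\alpha^i)\ge\frac t3|\alpha^i|^2$, that $Q(\alpha^i)\ge\min(K,s)V_i$, and that $Q(\chi^i)\le Ct|\chi^i|^2$. Let $\lambda'$ be the minimum of $Q(\alpha^i)/\|\alpha^i\|_*^2$ over nonzero group-constant arrays of one attribute. By (4), $t/(3g_2)\le\lambda'\le Ct/g_2$. By (7), every minimizer satisfies

$$\operatorname{dist}(\alpha^i,\mathbb R\chi^i)^2\le\frac{d\,Q(\alpha^i)}{\min(K,s)}\le Cc_0|\alpha^i|^2.$$

For small $c_0$, no minimizer is therefore orthogonal to $\chi^i$. The minimizers together with zero form a linear space, so they form a line. Let $\psi^i$ be the point on this line whose Euclidean projection onto $\mathbb R\chi^i$ is $\chi^i$. Then $|\psi^i-\chi^i|^2\le Cc_0b$. Both arrays are constant on groups of size $b$, so $\|\psi^i-\chi^i\|_\infty\le C\sqrt{c_0}\le1/20$.

Applying one permutation of $[d]$ to all three indices $(i,j,l)$ preserves $Q$, both norms and $\chi$. By uniqueness it preserves $\psi=(\psi^i)_i$. In particular $a_{ij}=a_{ji}$ for $\psi$, so the last term of (8) vanishes. Thus $\psi$ minimizes $\|T\alpha\|_2^2/\|\alpha\|_*^2$ among group-constant arrays, with value $\lambda'$.

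*Step 3: arrays with mean zero on each group.* Here all $a_{ij}$ vanish. By (4), (6) and (7), the quotient is at least $\min(K,s)/(dg_2)\ge t/(4dc_0g_2)$, which exceeds $\lambda'$ for small $c_0$.

By Lemma 3, Steps 2 and 3 concern complementary invariant subspaces of $L$. Hence $\lambda=\lambda'$ and $\psi$ is an eigenvector. ∎

The next lemma bounds the total movement of a cell over all rounds.

**Lemma 5.** *Let $\alpha\in\mathcal A$ satisfy $\|\alpha\|_\infty\le\gamma/(kg_2)$, and let $X=\sum_{q=0}^{n-1}T(I-L)^q\alpha$. Then $|X|\le C\gamma\bar f$ in every cell, for every $n$.*

*Proof.* We have $\|T\alpha'\|_\infty\le4\|\alpha'\|_\infty$ for all $\alpha'$. Lemmas 3 and 4 give $\|X\|_\infty\le C\|\alpha\|_\infty/\lambda\le C\gamma/(kt)$, which settles the fringe cells.

Let $r\in J_{il}$. Column $r$ of $G_{il}$ meets $D$ in at most $dt$ cells, so $|F^{il}_r(X)|\le C\gamma/k$. By telescoping, $A(X)=(I-L)^n\alpha-\alpha$, whose entries are at most $C\gamma/(kg_2)$ in absolute value. By (1),

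$$F^{ij}_r(X)-F^{il}_r(X)=S_{il}A(X)^{il}_r-S_{ij}A(X)^{ij}_r.$$

Hence $|F^{ij}_r(X)|\le C\gamma/k$ for every $j$.

On a 1-D core column, $X$ is constant, so $|X|\le C\gamma/(ks)$ there. In a 2-D grid, removing the $t$ fringe cells of a core column leaves a sum of absolute value at most $C\gamma/k$. On the $K\times K$ core, $X$ is a function of $r$ plus a function of $u$. Each entry thus equals its row mean plus its column mean minus the overall mean, and so $|X|\le C\gamma/k^2$. ∎

### B.4 The injected table

Define

$$f^0=\bar f-\frac{\eta}{kg_2\lambda}T\psi,\qquad\text{so that}\qquad A(f^0)=\frac{\eta}{kg_2}\psi.$$

Lemma 5, with $\alpha=\eta\psi/(kg_2)$ and $n\to\infty$, gives $|f^0-\bar f|\le C\eta\bar f$. Let $\tilde f_G=f^0_G+\mathbf 1_{D_G}/|D_G|$. For small $\eta$, this table is nonnegative with total 2 on each grid. Its entries are at most $C/(kt)$ and its column sums are at most $C/k$.

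An initial pass would remove the planted inconsistency, so we offset it in cells that Norm-Sub will erase. Put $z=\tilde f+\Delta$, where for every ordered pair $i\ne j$

$$\Delta_{G_{ij}}(r,u)=\frac{F^{ii}_r(\tilde f)-F^{ij}_r(\tilde f)}{g_2-db}\qquad(r\in J_i,\ u\notin J_j),$$

and $\Delta$ vanishes elsewhere. These entries equalize $F^{ij}_r$ and $F^{ii}_r$. They sum to zero over $r$, so they leave the column sums of attribute $j$ unchanged. Therefore $z$ is consistent.

We have $\|\Delta\|_\infty\le C/(kg_2)$, and $\Delta$ has at most $2kg_2$ nonzero entries per grid. It follows that $\|z_G\|_\infty$ and $\|z_G\|_2^2$ are at most $C/(kt)\le2C/(c_0m)$, as the theorem requires.

### B.5 Completing the proof

*The first Norm-Sub step.* Adding constants, assume $0\le e_G\le B/n_G$. All column sums of $e$ lie in $[0,B/g_2]$, so each correction in $G$ has absolute value at most $B/n_G$. A pass is linear and fixes $z$. Whichever step comes first, the input of the first Norm-Sub is therefore $z+e'$ up to constants, where

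$$0\le e'_{G}\le\frac{5B}{n_G}\le\frac{5c_1}{kS_{ij}}\qquad(G=G_{ij}).$$

Let $\bar e_G$ be the mean of $e'$ on $D_G$. Let $\tilde e$ equal $e'-\bar e_G$ on $D_G$ and zero elsewhere. Then $|\tilde e|\le Cc_1\bar f$, so $f^0+\tilde e\ge0$.

Outside $D$, the table $z+e'$ is at most $5c_1/(ks)$ in a 1-D grid and at most $C/(kg_2)\le Cc_1/k^2$ in a 2-D grid. For small $c_1$ these bounds are below $1/|D_G|$. Hence the threshold is $1/|D_G|+\bar e_G$, and the output is $f^1=f^0+\tilde e$.

*All later steps.* The column sums of $\tilde e$ have absolute value at most $5c_1/k$. Using (1) for $j\ne i$ and $A^{ii}=-\sum_{j\ne i}A^{ij}$, we get $\|A(\tilde e)\|_\infty\le Cc_1/(kg_2)$. Define $\alpha_n=(I-L)^nA(f^1)$. By Lemmas 3 and 4,

$$\alpha_n=\frac{\eta(1-\lambda)^n}{kg_2}(\psi+\omega_n),\qquad\|\omega_n\|_\infty\le\frac{Cc_1}{\eta}\le\frac1{20},$$

once $c_1$ is small compared with $\eta$. By Lemma 2, every $\alpha_n$ satisfies the second condition in (5). By Lemma 5, for every $n$,

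$$f^1+\sum_{q<n}T\alpha_q\ \ge\ (1-C\eta-Cc_1)\bar f\ \ge\ 0,$$

which gives the first condition. By induction, the output of Norm-Sub step $n+1$ is $f^1+\sum_{q<n}T\alpha_q$. It is supported on $D$, which lies inside the target. The last assertion of the theorem follows from Lemma 1(a). ∎

## Appendix C: Proof of Theorem 2

Constants may now depend on $d$, $g$ and the constant in $g_1=O(g_2^{4/3})$.

### C.1 Part (a)

Write $n=g_1$ and $R=R_{G_{11}}$. Identify the keys with $\mathbb F_2^{\log_2g}$, and let $\operatorname{pr}$ denote a surjective $\mathbb F_2$-linear map onto them. On $G_{11}$, use $h_a(v)=\operatorname{pr}(a\pi(v))$ for $a\in\mathbb F_n$, where $\pi$ is a bijection from the cells to $\mathbb F_n$. On $G_{1j}$ with $j\neq1$, use the Maiorana–McFarland-type functions $h_{a,a'}(r,u)=\operatorname{pr}(ar+(a'+r)u)$ over $\mathbb F_{g_2}$. Both families are universal, since for two distinct cells the difference of the arguments is uniform. The other grids may use any universal family.

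Every support of $h_{a,a'}$ meets each column $r\ne a'$ in exactly $g_2/g$ cells. By (1), $sA^{11}_r=\theta\sum_{j\ne1}(F^{1j}_r-F^{11}_r)$ for a weight $\theta\le s/g_2$. Up to a constant, an initial pass thus changes $G_{11}$ by a vector $\Delta$ with

$$\|\Delta\|_1\le\frac s{g_2}\,dU(g_2+g_1)\le2ds^2U\le CU\sqrt n,$$

where we used $s^3=O(g_2)$. If Norm-Sub comes first, put $\Delta=0$.

We claim that for some $\pi$, every mixture $x$ of the $gn$ support indicators of $G_{11}$ and every real $\tau$ satisfy

$$\sum_v(x_v-\tau)_+\le17\sum_{v\notin R}(x_v-\tau)_++C\sqrt n. \tag{9}$$

This suffices. The output on $G_{11}$ has the form $(U(x-\tau)+\Delta)_+$. If it vanishes outside $R$, then $U\sum_{v\notin R}(x_v-\tau)_+\le\|\Delta\|_1$. Its total is 1, so (9) gives $1\le18\|\Delta\|_1+CU\sqrt n\le CU\sqrt n$.

We prove (9) with Maurey's sampling argument, as used for margin bounds in [15]. We may assume that $n$ is large, since otherwise $x\in[0,1]^n$ makes (9) trivial. For each integer $q\in[\sqrt n,n/2]$, put $t_q=\lceil c\,q(q/n)^{1/4}\rceil$. If $c$ is small, the number of averages of $t_q$ indicators is at most $(6gn/t_q)^{t_q}\le\exp(q/16)$.

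View each such average as a function on $\mathbb F_n$, and fix a set of $q$ points where it is largest. For a uniformly random $\pi$, this set has fewer than $q/4$ cells outside $R$ with probability at most $\exp(-q/8)$, by Hoeffding's inequality for sampling without replacement. By a union bound, some $\pi$ avoids all these events.

Given $x$, sample $t_q$ indicators from its mixture, and let $\gamma_q=\sqrt{\ln(16n/q)/(2t_q)}$. By Hoeffding's inequality, some resulting average $x'$ is within $\gamma_q$ of $x$ on all but $q/8$ cells. Let $x^*_i$ be the $i$-th largest entry of $x$, and let $o^*_i$ be the $i$-th largest entry outside $R$. The top $q$ entries of $x'$ are at least $x^*_{2q}-\gamma_q$. At least $q/8$ of these cells are outside $R$ and well approximated. Hence

$$x^*_{2q}\le o^*_{\lceil q/8\rceil}+2\gamma_q.$$

For $q<\sqrt n$ this holds with $\gamma_q=1/2$, and also $x^*_1\le o^*_1+1$. Moreover,

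$$\sum_q\gamma_q\le C\sqrt n\int_0^1u^{-5/8}\sqrt{\ln(16/u)}\,du\le C\sqrt n.$$

Substituting these bounds into $\sum_v(x_v-\tau)_+\le(x_1^*-\tau)_++2\sum_{q\le n/2}(x^*_{2q}-\tau)_+$ proves (9). ∎

### C.2 Part (b)

We use symmetrization and contraction [16, Lemma 6.3 and Theorem 4.12] in the following form. If the $Y_v$ are independent bounded processes, $|\omega_v|\le1$, and the $\sigma_v$ are independent random signs, then

$$\mathbb E\sup_\theta\Big|\sum_v\omega_v\big(Y_v(\theta)_+-\mathbb EY_v(\theta)_+\big)\Big|\le4\,\mathbb E\sup_\theta\Big|\sum_v\sigma_vY_v(\theta)\Big|. \tag{10}$$

Let $\ell=\log H$ and $X_v=(\mathbf 1[h(v)=y]-1/g)_{h,y}$. These vectors are centered and i.i.d. over all cells. Fix $G$, write its cells as $(r,u)\in[g_2]\times[S]$ with $S\in\{s,g_2\}$, and write $R_G=I\times J$. In a 1-D grid, $J=[s]$.

Up to a constant, the input of Norm-Sub at $v=(r,u)$ is $U(\langle\mu_G,X_v\rangle+a_r+a'_u)$, where $a,a'$ are the consistency corrections divided by $U$. In a 1-D grid $a'=0$, and both vanish if Norm-Sub comes first.

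By (1) and $A^{ii}=-\sum_{j\ne i}A^{ij}$, each of $a,a'$ is a linear combination of $dgH$ vectors $W$, with coefficients of total absolute value at most $2d$. Here $W_r=g_2^{-1}\sum_vX_v(h,y)$, summed over column $r$ of one grid of the relevant attribute. By Hoeffding's inequality, with probability at least $0.99$, all attacks satisfy $\|a\|_\infty,\|a'\|_\infty\le\Lambda:=C\sqrt{\ell/g_2}$ in all grids.

Put $\omega=\mathbf 1_{R_G}-|R_G|/n_G$. The mass on $R_G$ exceeds $|R_G|/n_G$ by $U\Sigma$, where

$$\Sigma=\sum_v\omega_v\big(\langle\mu_G,X_v\rangle+a_r+a'_u-\tau\big)_+$$

for some $\tau$. Because $\sum_v\omega_v=0$, we may assume $|\tau|\le1+4d$. This already gives $\Sigma\le Cn_G$. It remains to show $\Sigma\le C\sqrt{n_G\ell}$.

*Averaging over cells.* Let $\varphi(x)=\mathbb E(\langle\mu_G,X\rangle+x-\tau)_+$, where $X$ is a fresh copy of $X_v$. Apply (10) with $\theta$ ranging over all $\mu_G$, all $|\tau|\le1+4d$, and all deterministic $a,a'$ bounded by $\Lambda$ (with $a'=0$ in a 1-D grid). Replacing the terms of $\Sigma$ by $\omega_v\varphi(a_r+a'_u)$ causes an error whose supremum has expectation at most

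$$C\big(\sqrt{n_G\ell}+\Lambda g_2\sqrt S+\sqrt{n_G}\big)\le C\sqrt{n_G\ell}.$$

*Averaging over columns.* Write $\omega_{(r,u)}=\omega'_r\mathbf 1_J(u)+(|I|/g_2)\,\omega''_u$, where $\omega'=\mathbf 1_I-|I|/g_2$ and $\omega''=\mathbf 1_J-|J|/S$. The function $\varphi$ is an average of functions $(\cdot-\tau')_+$. Since $\sum_r\omega'_r=0$ and $\|a\|_\infty\le\Lambda$, the first part contributes at most

$$S\sup_{a,\ |\tau'|\le\Lambda}\Big|\sum_r\omega'_r(a_r-\tau')_+\Big|,$$

where $a$ ranges over the linear combinations above.

For fixed coefficients the $a_r$ are i.i.d., so the inner sum has mean zero. Given the signs, each $\sum_r\sigma_rW_r$ is a sum of at most $g_2^2$ independent centered terms bounded by $1/g_2$. Thus (10) bounds the expected supremum by $C(\sqrt\ell+\Lambda\sqrt{g_2})\le C\sqrt\ell$. The second part vanishes in a 1-D grid, and in a 2-D grid it is bounded in the same way.

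Since $S\le\sqrt{n_G}$, Markov's inequality and a union bound over the grids complete the proof. ∎

## Appendix D: Proof of Theorem 3

Consider the path from $(l_v)$ to $(u_v)$ that raises $x_1$, then $x_2$, and so on. The Norm-Sub threshold is continuous and nondecreasing in each coordinate. Hence any feasible $x$ has the same threshold as some point $x'$ on the path.

Let $k$ be the coordinate moving at $x'$, and let $f,f'$ be the two outputs. Then $f'_v\ge f_v$ for $v<k$ and $f'_v\le f_v$ for $v>k$. Both outputs sum to 1, so

$$\sum_vc_v(f'_v-f_v)=\sum_v(c_v-c_k)(f'_v-f_v)\ge0.$$

The path therefore contains a maximizer.

To find it, compute the initial threshold $\delta$ by sorting, and traverse the path once. Maintain the set $S$ of nodes above $\delta$, including the moving node once it reaches $\delta$. Also maintain $\sum_{v\in S}c_v$ and a min-heap of the stationary values in $S$.

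While $x_k<\delta$, the output does not change. Afterwards, $\delta$ grows at rate $1/|S|$ and the objective changes at rate $c_k-\sum_{v\in S}c_v/|S|$. These rates change only when $x_k$ reaches $\delta$ or $u_k$, or when $\delta$ reaches the minimum of the heap. Since $\delta$ never decreases, each node enters the heap at most twice: initially and after its own move. There are thus $O(n)$ events, each handled in $O(\log n)$ time. The objective is linear between events, so it suffices to record its best value at the start and at the events. ∎
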